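\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{From population smoothness to learning with constant step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent is run on the empirical risk but judged by the population risk, which is often the smoother of the two. For linear prediction in a Hilbert space with a convex Lipschitz loss, we show that smoothness of the population risk is enough to use a constant step size. The loss need not be differentiable and no minimizer need exist. We prove a sharp risk bound that holds with high probability for all iteration numbers at once. For the hinge and pinball losses, under a density condition, the last iterate attains the rate $n^{-1/2}$ without logarithmic factors after $O(\sqrt n)$ steps, where earlier dimension-free analyses need order $n$ steps. Faster rates follow under a capacity condition. The proofs rest on a concentration inequality that is uniform over all norms, and on a dimension-free concentration inequality for subgradients with the optimal rate $n^{-1/3}$.
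\end{abstract}

\section{Introduction}

One of the simplest ways to learn is to run gradient descent on the training error and stop early. No penalty or constraint is imposed, and the product of the step size $\gamma$ and the number of steps $T$ acts as an inverse regularization parameter. This implicit regularization is well understood for least squares \cite{YRC} and has been extended to convex losses \cite{LRZ,LHT}.

Stankewitz, M\"ucke and Rosasco \cite{SMR} analyze the method as an inexact descent on the population risk $\cL$. They assume covariates bounded by $\kappa\ge1$, a convex, $L$-Lipschitz and $M$-smooth loss, and a minimizer $w_*$. Their main theorem states that, if $T\ge 3$, $\gamma\le\min\{1,1/(\kappa^2M)\}$ and
\begin{equation}\label{eq:horizon}
\sqrt n\ge\max\{1,90\gamma T\kappa^2(1+\kappa L)(M+L)\}\sqrt{\log(4/\delta)},
\end{equation}
then with probability at least $1-\delta$ the averaged iterate satisfies
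\begin{equation}\label{eq:SMR}
\cL(\bar v_T)-\cL(w_*)\le\frac{\|w_*\|^2}{2\gamma T}
+180\max\{1,\|w_*\|^2\}\kappa^2(M+L)\sqrt{\frac{\log(4/\delta)}n}.
\end{equation}
For the last iterate, the second term is larger by a factor of order $\log T$.

Smoothness of the loss is what permits a constant step size here, and hence $T\asymp\sqrt n$. It excludes the hinge and pinball losses. For those, the best dimension-free bound we know is due to Amir, Livni and Srebro \cite{ALS}. It contains a term $\gamma\kappa^2L^2$ for every distribution, so it needs $\gamma\lesssim n^{-1/2}$ and $T\gtrsim n$ to give the same rate.

We show that the smoothness assumption can be moved from the loss to the population risk. If $\nabla\cL$ is $\beta$-Lipschitz and $\gamma\le1/(2\beta)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:intro}
\cL(\bar v_T)-\cL(w)\le\frac{\|w\|^2}{\gamma T}+C\gamma T\,\frac{\kappa^2L^2\log(2/\delta)}n
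\qquad\text{for all }T\ge1\text{ and all }w.
\end{equation}
Differentiability of the loss, existence of $w_*$ and the restriction \eqref{eq:horizon} are all removed, and both terms are of optimal order. If the population Hessian has bounded trace, the last iterate obeys the same bound up to $T\asymp n/\log^3n$, far beyond the optimal stopping time. Under the hypotheses of \cite{SMR}, it does so for all $T$. We also obtain fast rates with the same step size. Nondifferentiable losses and fast rates are two of the directions left open in \cite{SMR}.

Section \ref{sec:setting} fixes the setting. Section \ref{sec:main} states the risk bounds and compares them with earlier work. Section \ref{sec:tools} presents the optimization and concentration results behind them. Section \ref{sec:lower} shows that the bounds are sharp and that \eqref{eq:intro} fails outside linear models. The proofs are in the appendices.

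\section{Learning with subgradient methods and implicit regularization}\label{sec:setting}

Let $\cH$ be a real separable Hilbert space and $\mathcal Y\subset\R$. We observe independent copies $(X_j,Y_j)$, $j=1,\dots,n$, of a random pair $(X,Y)\in\cH\times\mathcal Y$. The loss $\ell:\mathcal Y\times\R\to[0,\infty)$ is measurable with $\E\ell(Y,0)<\infty$. The population and empirical risks are
\[
\cL(v)=\E\,\ell(Y,\ip Xv),\qquad \hL(v)=\frac1n\sum_{j=1}^n\ell(Y_j,\ip{X_j}v).
\]
The following three assumptions are in force throughout.
\begin{description}
\item[(A1) (Bound):] $\|X\|\le\kappa$ almost surely.
\item[(A2) (Conv):] $\ell(y,\cdot)$ is convex for every $y$.
\item[(A3) (Lip):] $\ell(y,\cdot)$ is $L$-Lipschitz for every $y$.
\end{description}
Both risks are then convex and $G$-Lipschitz, where $G=\kappa L$.

\begin{definition}[Gradient descent]
Fix $\gamma>0$, set $v_0=0$, and iterate
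\[
v_{t+1}=v_t-\gamma g_t,\qquad g_t\in\partial\hL(v_t).
\]
The subgradients may be chosen in any way, also depending on the whole sample. The last iterate is $v_T$ and the averaged iterate is $\bar v_T=\frac1T\sum_{t=1}^Tv_t$.
\end{definition}

We write
\[
\tau=\gamma T,\qquad\Lambda=\log(eT),\qquad\Delta(v)=(\hL-\cL)(v)-(\hL-\cL)(0).
\]
The letter $C$ denotes a universal constant, whose value may change between occurrences.

\section{Main results and discussion}\label{sec:main}

The price of a step size is measured by a quantity that involves only the population risk:
\[
\rho(\gamma)=\sup_{v,d\in\cH}\Big\{\cL(v+d)+\cL(v-d)-2\cL(v)-\frac{\|d\|^2}{2\gamma}\Big\}.
\]
Since $\cL$ is $G$-Lipschitz, $0\le\rho(\gamma)\le2\gamma G^2$. The next conditions are assumed only where we say so.
\begin{description}
\item[(A4) (Pop-Smooth):] $\cL$ is differentiable and $\nabla\cL$ is $\beta$-Lipschitz.
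\item[(A5) (Pop-Trace):] (Pop-Smooth) holds, and there is $B>0$ such that, on every finite-dimensional subspace, the Hessian of the restriction of $\cL$ has trace at most $B$ almost everywhere.
\item[(A6) (Smooth):] $\ell(y,\cdot)$ has an $M$-Lipschitz derivative for every $y$.
\item[(A7) (Min):] $\cL$ has a minimizer $w_*\in\cH$.
\end{description}
The last two are the remaining hypotheses of \cite{SMR}. Under (Pop-Smooth), the second difference in the definition of $\rho$ is at most $\beta\|d\|^2$, so
\begin{equation}\label{eq:rho0}
\rho(\gamma)=0\qquad\text{for }\gamma\le1/(2\beta).
\end{equation}

The population conditions hold as soon as predictions rarely fall near a kink of the loss. Let $\nu_y$ be the distributional second derivative of $\ell(y,\cdot)$. It is a nonnegative measure of mass at most $2L$.

\begin{lemma}[Smoothing by the distribution]\label{lem:margin}
Put $m_v(h)=\E\,\nu_Y([\ip Xv-h,\ip Xv+h])$. If $\limsup_{h\downarrow0}m_v(h)/(2h)\le M$ for every $v\in\cH$, then (Pop-Trace) holds with $\beta=B=\kappa^2M$.
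\end{lemma}

\begin{example}[Losses covered by Lemma \ref{lem:margin}]\label{ex}\
\begin{itemize}
\item[(a)] \textbf{Smooth losses.} Under (Smooth), $\nu_y$ has a density bounded by $M$.
\item[(b)] \textbf{Pinball loss.} For $\ell(y,a)=\max\{q(y-a),(q-1)(y-a)\}$ with $q\in(0,1)$, the measure $\nu_y$ is the unit mass at $y$. It suffices that $Y$ given $X$ has a density bounded by $M$. The model may be misspecified.
\item[(c)] \textbf{Hinge loss.} For $\ell(y,a)=(1-ya)_+$ and $y=\pm1$, we have $m_v(h)\le\mathbb P(|\ip Xv|\in[1-h,1+h])$. If $X$ is symmetric and log-concave, the law of $|\ip Xv|$ has a nonincreasing density on $(0,\infty)$. This density is at most $1/t$ at $t$. Hence $M=1$ works for every conditional law of the labels.
\end{itemize}
\end{example}

\subsection{Formulation of main results}

A gradient step on a $(1/\gamma)$-smooth function decreases it by at least $\gamma\|g_t\|^2/2$. We record by how much the empirical risk misses this decrease:
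\[
\omega_t=\hL(v_{t+1})-\hL(v_t)+\frac\gamma2\|g_t\|^2,\qquad
\omega=\max\{0,\omega_0,\dots,\omega_{T-1}\}.
\]

\begin{proposition}[Decomposition of the risk]\label{prp:dec}
For every sample and every $w\in\cH$,
\begin{align*}
\cL(\bar v_T)-\cL(w)&\le\frac{\|w\|^2}{2\tau}+\omega+\frac1T\sum_{t=1}^T\big(\Delta(w)-\Delta(v_t)\big),\\
\cL(v_T)-\cL(w)&\le\frac{\|w\|^2}{2\tau}+\Lambda\omega+\Delta(w)-\Delta(v_T).
\end{align*}
\end{proposition}

The usual subgradient analysis bounds $\omega$ by a multiple of $\gamma G^2$. We show that $\omega$ exceeds $\rho(\gamma)$ by at most a statistical error. This leads to our main result.

\begin{theorem}[Excess risk]\label{thm:main}
Let $\delta\in(0,1)$ and
\[
\eps=\frac{G\,\big(6+\sqrt{2\log(2/\delta)}\big)}{\sqrt n}.
\]
There is an event $\Omega_\delta$ of probability at least $1-\delta$ on which (i) and (ii) hold simultaneously for all $\gamma>0$, $T\ge1$, $w\in\cH$ and all choices of subgradients.
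\begin{itemize}
\item[(i)] Without further assumptions,
\begin{align*}
\cL(\bar v_T)-\cL(w)&\le\frac{\|w\|^2}\tau+C\tau\eps^2+2\rho(\gamma),\\
\cL(v_T)-\cL(w)&\le\frac{\|w\|^2}\tau+C\Lambda^2\tau\eps^2+2\Lambda\rho(\gamma).
\end{align*}
Under (Pop-Smooth), the terms in $\rho$ vanish for $\gamma\le1/(2\beta)$.
\item[(ii)] If (Smooth) holds and $\gamma\le1/(\kappa^2M)$, then both $v=\bar v_T$ and $v=v_T$ satisfy
\[
\cL(v)-\cL(w)\le\frac{\|w\|^2}\tau+29\tau\eps^2.
\]
If (Min) holds as well, they satisfy
\begin{equation}\label{eq:smoothmin}
\cL(v)-\cL(w_*)\le\frac{\|w_*\|^2}{2\tau}+7\eps\|w_*\|+4\tau\eps^2.
\end{equation}
\item[(iii)] If (Pop-Trace) holds, then with probability at least $1-2\delta$, simultaneously for all $\gamma\le1/(2\beta)$, $T\ge1$, $w\in\cH$ and all choices of subgradients,
\[
\cL(v_T)-\cL(w)\le\frac{\|w\|^2}\tau+C(1+\vartheta)\tau\eps^2,
\qquad\vartheta=\frac{(\gamma B)^4\,T\Lambda^3}n.
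\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:main}. Part (ii) contains the theorem of \cite{SMR}. We have $\eps\le7G\sqrt{\log(4/\delta)/n}$, so \eqref{eq:horizon} gives $\tau\eps\le7/90$. The last two terms of \eqref{eq:smoothmin} are then at most
\[
(49\|w_*\|+3)\,\kappa L\sqrt{\log(4/\delta)/n}.
\]
Compared with \eqref{eq:SMR}, this is linear in $\|w_*\|$, does not involve $M$, and has no $\log T$ for the last iterate.

Parts (i) and (iii) extend the rate to nondifferentiable losses. In each case of Example \ref{ex}, take $\gamma=1/(2\kappa^2M)$ and $T=\lceil W/(\gamma\eps)\rceil$ for a fixed $W>0$. Then $T=O(\sqrt n)$ and $\vartheta\to0$. Once $\vartheta\le1$, both iterates have risk at most
\[
\inf_{\|w\|\le W}\cL(w)+C(W\eps+\gamma\eps^2).
\]
Since $\Omega_\delta$ does not depend on $T$, the radius $W$ need not be known.

\begin{corollary}[Stopping without a validation set]\label{cor:stop}
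Let $\hat t$ minimize $\hL(v_t)+\eps\|v_t\|$ over $1\le t\le T$. On $\Omega_\delta$, for all $w\in\cH$,
\[
\cL(v_{\hat t})-\cL(w)\le C\big(\eps\|w\|+\gamma\eps^2\big)+\frac{\|w\|^2}{\tau}+2\rho(\gamma).
\]
\end{corollary}

The same step size also gives fast rates. Let $\Sigma=\E[X\otimes X]$, and let $\mathcal N(\lambda)=\tr(\Sigma(\Sigma+\lambda I)^{-1})$ be the effective dimension.

\begin{theorem}[Fast rates]\label{thm:fast}
Assume (Pop-Smooth) and (Min), and suppose that for some $\mu,D>0$,
\begin{equation}\label{eq:growth}
\cL(v)-\cL(w_*)\ge\mu\|\Sigma^{1/2}(v-w_*)\|^2\qquad\text{whenever }\|v-w_*\|\le D.
\end{equation}
Fix $\gamma\le1/(2\beta)$, $T\ge1$ and $\delta\in(0,1)$. Put $p=\log(2/\delta)$ and
\[
V=\frac{L^2\big(\mathcal N(1/(\mu\tau))+p\big)}{\mu n}+\frac{\tau G^2p^2}{n^2}.
\]
If $D\ge2\|w_*\|+\gamma G+C\sqrt{\tau V}$, then with probability at least $1-\delta$,
\[
\cL(\bar v_T)-\cL(w_*)\le\frac{4\|w_*\|^2}\tau+CV.
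\]
\end{theorem}

Suppose $\mathcal N(\lambda)=O(\lambda^{-\alpha})$ with $\alpha\in(0,1]$, and $D>2\|w_*\|+\gamma G$. Taking $T$ to be a small multiple of $n^{1/(1+\alpha)}$ then gives the rate $n^{-1/(1+\alpha)}$, as for least squares \cite{CDV}. For the pinball loss, \eqref{eq:growth} holds if $\ip X{w_*}$ is the conditional $q$-quantile and the conditional density is at least $2\mu$ within distance $\kappa D$ of it.

\subsection{Discussion of related work}

\textbf{Smooth losses.} Under (Smooth), gradient descent is uniformly stable \cite{HRS}. Stability gives sharp bounds in expectation \cite{NHKK}, and its high-probability form is now free of the factor $\log n$ \cite{NN}. Risk bounds have also been derived from the basic inequality of gradient descent, which is \eqref{eq:step} below with $\omega_t=0$, see \cite{PZTT}. For a smooth loss and one horizon fixed in advance, the rate in Theorem \ref{thm:main}(ii) is within reach of these tools. What we add in that case is a single event for all horizons and step sizes, at no cost in the bound.

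\medskip\noindent
\textbf{Nonsmooth losses.} Early stopping of the subgradient method is studied in \cite{LRZ} with decaying step sizes. The closest dimension-free result is \cite{ALS}, which bounds the expected excess risk of $\bar v_T$ by $\|w\|^2/\tau+\tau G^2/n+\gamma G^2$ up to logarithmic factors. Its high-probability version concerns a clipped predictor and needs an extra condition on the loss. Theorem \ref{thm:main}(i) removes the logarithms and the clipping. More importantly, it replaces $\gamma G^2$ by $\rho(\gamma)$, which can be zero at a constant step size. Stability bounds for nonsmooth losses contain a term $\gamma G^2\sqrt T$ \cite{BFGT}. Proposition \ref{prp:nonlinear} shows that no argument valid for general convex losses can give \eqref{eq:intro}.

\medskip\noindent
\textbf{Smoothness of the population risk.} Methods that use fresh data at each step are known to need only a smooth population risk \cite{Lan}. The idea that subgradient methods on a fixed sample also benefit from smoothing by the distribution is not ours. It appears in Shen, Li, Cai and Xia \cite{SLCX} for robust regression, and in Chen, Fu, Tu and Zhang \cite{CFTZ} for sample average approximation. These works concern finite-dimensional problems. To our knowledge, Theorem \ref{thm:main} is the first result of this kind that is dimension free and needs no lower bound on the curvature.

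\medskip\noindent
\textbf{Gradient concentration.} The analysis of \cite{SMR} uses the inequality of Foster, Sekhari and Sridharan \cite{FSS} for smooth losses. The latter paper also shows that dimension-free gradient concentration can fail for a ReLU, and recovers it under a margin assumption. Davis and Drusvyatskiy \cite{DD} pass from function values to subdifferentials in the graphical distance, and Ruan \cite{Ruan} proves uniform bounds that depend on the dimension. Propositions \ref{prp:grad} and \ref{prp:gradlower} determine the optimal dimension-free exponents under (Pop-Smooth) and under (Pop-Trace).

\section{From inexact descent to learning}\label{sec:tools}

In the decomposition of \cite{SMR}, the gradient noise $g_t-\nabla\cL(v_t)$ enters linearly. This is too costly here, since its supremum over a ball can be of order $n^{-1/3}$ or $n^{-1/4}$. We instead regard $\hL$ as an approximately smooth function, in the spirit of the inexact oracles of \cite{DGN}. The noise then enters through its square.

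\subsection{Inexact gradient descent}

The two lemmas of this subsection are deterministic. Put $d_t=v_{t+1}-v_t$ and $R=\max_{0\le t\le T}\|v_t\|$.

\begin{lemma}[Inexact gradient descent: one step]\label{lem:step}
For all $w\in\cH$ and $t\ge0$,
\begin{align}
\hL(v_{t+1})-\hL(w)&\le\frac{\|v_t-w\|^2-\|v_{t+1}-w\|^2}{2\gamma}+\omega_t,\label{eq:step}\\
\omega_t&\le\rho(\gamma)+\Delta(v_t+d_t)+\Delta(v_t-d_t)-2\Delta(v_t).\label{eq:defect}
\end{align}
Suppose further that (Pop-Smooth) holds, that $\gamma\le1/(2\beta)$, and that $\|g-\nabla\cL(v)\|\le\eta$ for all $\|v\|\le R$ and $g\in\partial\hL(v)$. Then $\omega\le4\gamma\eta^2$.
\end{lemma}

Let $w_\tau$ be the minimizer of $\cL(w)+\|w\|^2/\tau$, which exists by strong convexity and continuity.

\begin{lemma}[Inexact gradient descent: gradient path]\label{lem:path}
Suppose $|\Delta(v)|\le\eps\|v\|$ for all $v$. Let $w$ be $w_\tau$ or a minimizer of $\cL$. Then
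\[
\omega\le\rho(\gamma)+6\eps R,\qquad R\le6\|w\|+16\tau\eps+\sqrt{2\tau\rho(\gamma)}.
\]
If $\omega=0$, then $R\le6\|w\|+4\tau\eps$.
\end{lemma}

\subsection{Gradient concentration}

Lemma \ref{lem:path} asks for concentration at all norms at once. The standard route is a union bound over dyadic radii, which costs an iterated logarithm, see for instance \cite{DDMR}. For convex losses this cost can be avoided.

\begin{proposition}[Concentration at all scales]\label{prp:scale}
Let $w_0\in\cH$, and let $A$ be a bounded positive self-adjoint operator with bounded inverse. For each choice of sign,
\[
Z_\pm=\sup_{v\ne w_0}\frac{\pm(\Delta(v)-\Delta(w_0))}{\|A^{1/2}(v-w_0)\|}
\qquad\text{satisfies}\qquad
\E Z_\pm\le6L\sqrt{\frac{\E\|A^{-1/2}X\|^2}n}.
\]
Moreover, the event
$\Omega_\delta=\{|\Delta(v)|\le\eps\|v\|\text{ for all }v\in\cH\}$
has probability at least $1-\delta$.
\end{proposition}

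This suffices for the averaged iterate. For the last iterate, $\omega$ is multiplied by $\Lambda$, so we need $\omega$ to be of smaller order than $n^{-1/2}$. Part (ii) of the next result makes it $O(n^{-2/3})$ when $R$ is bounded.

\begin{proposition}[Subgradient concentration]\label{prp:grad}
The following bounds hold simultaneously for all $v\in\cH$ and $g\in\partial\hL(v)$.
\begin{itemize}
\item[(i)] Under (Pop-Smooth), on $\Omega_\delta$,
\[
\|g-\nabla\cL(v)\|\le\eps+2\sqrt{\beta\eps\|v\|}.
\]
\item[(ii)] Under (Pop-Trace), with probability at least $1-\delta$,
\[
\|g-\nabla\cL(v)\|\le C\eps+C\Big(\frac{GB^2\|v\|^2}n\Big)^{1/3}.
\]
\end{itemize}
\end{proposition}

Part (i) is the classical passage from function values to gradients, compare \cite{DD}. For part (ii), we smooth the loss with Gaussians of geometrically decreasing width $r$. The trace bound makes the variance of the increment at width $r$ of order $GBr$. A Gaussian change of measure then makes each increment uniform in $v$. That device comes from PAC-Bayesian margin bounds \cite{LS}, and its combination with chaining goes back to \cite{AB}.

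\section{Lower bounds}\label{sec:lower}

Both terms of \eqref{eq:intro} are needed, already for smooth losses on the line. The examples are of a standard type; see \cite{ZTZ} for lower bounds in expectation.

\begin{proposition}[Sharpness of the risk bound]\label{prp:lower}
Let $\gamma\le1/2$ and $\tau\ge2$. There are problems with $\cH=\R$, $\kappa=L=1$ and $M=2$ for which the following hold for both $\bar v_T$ and $v_T$. Here $c>0$ is universal.
\begin{itemize}
\item[(i)] Given $0<W\le2\tau$: $|w_*|=W$, and the excess risk is at least $W^2/(8\tau)$.
\item[(ii)] Given $e^{-n}\le\delta\le c$: $w_*=0$, and with probability at least $\delta$ the excess risk is at least $c\tau\log(1/\delta)/n$.
\end{itemize}
\end{proposition}

Both exponents in Proposition \ref{prp:grad} are optimal. In particular, the uniform $n^{-1/2}$ gradient concentration used in \cite{SMR} is false in our setting.

\begin{proposition}[Sharpness of subgradient concentration]\label{prp:gradlower}
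Let $\eta$ be the supremum of $\|g-\nabla\cL(v)\|$ over $\|v\|\le1$ and $g\in\partial\hL(v)$. For the absolute loss and every $n$, there are distributions with $\kappa=\sqrt2$ such that:
\begin{itemize}
\item[(i)] (Pop-Smooth) holds with $\beta=8$, and $\mathbb P(\eta\ge n^{-1/4})\ge1/2$;
\item[(ii)] (Pop-Trace) holds with $\beta=B=8$, and $\mathbb P(\eta\ge n^{-1/3}/2)\ge1/2$.
\end{itemize}
\end{proposition}

Finally, the linear structure cannot be dropped. Our construction uses the overfitting mechanism of \cite{AKL} and the idea of encoding the sample in the iterate \cite{SSK}, while keeping the population risk smooth.

\begin{proposition}[Failure outside linear models]\label{prp:nonlinear}
Let $0<\gamma\le1/4$ and $n\ge16/\gamma$. There are a random variable $Z$ and nonnegative, convex, differentiable, $4$-Lipschitz functions $f(\cdot,z)$ on a Euclidean space such that $F=\E f(\cdot,Z)$ has a $2$-Lipschitz gradient and the following holds. With probability at least $1/2$, gradient descent on $\frac1n\sum_jf(\cdot,Z_j)$ satisfies
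\[
\min\{F(v_T),F(\bar v_T)\}\ge F(0)+\gamma^2/32\qquad\text{for all }T\ge2.
\]
\end{proposition}

\section{Conclusion}

For linear models with a convex Lipschitz loss, the step size of batch gradient descent can be chosen from the smoothness of the population risk alone. The resulting risk bound is dimension free, sharp, and valid along the whole path. One question remains open. Under (Pop-Smooth) without a trace bound, our estimate for the last iterate still contains logarithmic factors in $T$, and we do not know whether they are necessary. The averaged iterate and the iterate selected in Corollary \ref{cor:stop} are free of them.

\appendix

\section{Appendix: Proofs for Section \ref{sec:main}}\label{app:main}

The results of Section \ref{sec:tools} used here are proved independently in Appendix \ref{app:tools}.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:margin}} (Smoothing by the distribution)]
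We have
\begin{equation}\label{eq:second}
\ell(y,a+b)+\ell(y,a-b)-2\ell(y,a)=\int_0^{|b|}\nu_y([a-h,a+h])\,dh.
\end{equation}
Hence, for fixed $v$ and $d\to0$,
\[
\cL(v+d)+\cL(v-d)-2\cL(v)\le\int_0^{\kappa\|d\|}m_v(h)\,dh\le(\kappa^2M+o(1))\|d\|^2.
\]
By Schwarz's theorem, a continuous function on $\R$ whose upper symmetric second derivative is everywhere nonnegative is convex. Applied along lines, this shows that $\frac12\kappa^2M\|\cdot\|^2-\cL$ is convex. For a continuous convex $\cL$, this is equivalent to having a $\kappa^2M$-Lipschitz gradient \cite[Theorem 18.15]{BC}.

Now let $\xi$ be standard Gaussian on a finite-dimensional subspace. Let $v$ be a point of that subspace at which the restriction of $\cL$ is twice differentiable; by Rademacher's theorem, almost every point is. Given $(X,Y)$, the variable $|\ip X\xi|$ is stochastically dominated by $\kappa|\xi_1|$, where $\xi_1$ is standard normal. By Fatou's lemma and \eqref{eq:second}, the trace of the Hessian at $v$ is at most
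\[
\liminf_{r\downarrow0}\frac{\E[\cL(v+r\xi)+\cL(v-r\xi)-2\cL(v)]}{r^2}
\le\limsup_{r\downarrow0}\frac1{r^2}\,\E\int_0^{r\kappa|\xi_1|}m_v(h)\,dh\le\kappa^2M.
\]
In the last step the limit superior passes inside the expectation because $m_v(h)/h$ is bounded on $(0,\infty)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prp:dec}} (Decomposition of the risk)]
Summing \eqref{eq:step} gives
\begin{equation}\label{eq:avg}
\frac1T\sum_{t=1}^T\hL(v_t)\le\hL(w)+\frac{\|w\|^2}{2\tau}+\omega.
\end{equation}
The first claim follows from the definition of $\Delta$ and convexity of $\cL$.

For the second we use suffix averages, as in \cite{SZ,LRZ}. Let $S_k=\frac1k\sum_{t=T-k+1}^T\hL(v_t)$. For $1\le k<T$, summing \eqref{eq:step} over the last $k$ steps with $w=v_{T-k}$ gives $S_k\le\hL(v_{T-k})+\omega$. Therefore
\[
(k+1)S_{k+1}=kS_k+\hL(v_{T-k})\ge(k+1)S_k-\omega.
\]
It follows that $\hL(v_T)=S_1\le S_T+\omega\sum_{k=2}^T1/k\le S_T+\omega\log T$. Combine this with \eqref{eq:avg}.
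\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}} (Excess risk)]
We work on the event $\Omega_\delta$ of Proposition \ref{prp:scale} and fix $\gamma$, $T$ and the subgradients. Each bound stated for all $w$ depends on $w$ only through $\cL(w)+\|w\|^2/\tau$, so it suffices to prove it for $w=w_\tau$. For \eqref{eq:smoothmin} we take $w=w_*$. Write $W=\|w\|$ and $\rho=\rho(\gamma)$. By Proposition \ref{prp:dec},
\begin{equation}\label{eq:master}
\cL(v)-\cL(w)\le\frac{W^2}{2\tau}+\lambda\omega+\eps(R+W),
\end{equation}
where $\lambda=1$ for $v=\bar v_T$ and $\lambda=\Lambda$ for $v=v_T$.

(i) By Lemma \ref{lem:path},
\[
\lambda\omega+\eps(R+W)\le\lambda\rho+7\lambda\eps R+\eps W
\le\lambda\big(\rho+43\eps W+112\tau\eps^2+7\eps\sqrt{2\tau\rho}\big).
\]
Now use $43\lambda\eps W\le W^2/(2\tau)+925\lambda^2\tau\eps^2$ and $7\eps\sqrt{2\tau\rho}\le\rho+25\tau\eps^2$.

(ii) Here $\nabla\hL$ is $\kappa^2M$-Lipschitz, so the descent lemma gives $\omega=0$. By Lemma \ref{lem:path}, $\eps(R+W)\le7\eps W+4\tau\eps^2$. For $w=w_*$ this proves \eqref{eq:smoothmin}. For $w=w_\tau$, use in addition $7\eps W\le W^2/(2\tau)+25\tau\eps^2$.

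(iii) Intersect $\Omega_\delta$ with the event of Proposition \ref{prp:grad}(ii). Since $\rho=0$, Lemma \ref{lem:path} gives $R\le6W+16\tau\eps$. Thus
\[
R^2\le72W^2+512\tau^2\eps^2,\qquad\eps(R+W)\le\frac{W^2}{4\tau}+C\tau\eps^2.
\]
By the last claim of Lemma \ref{lem:step},
\[
\Lambda\omega\le C\gamma\Lambda\eps^2+C\gamma\Lambda\Big(\frac{GB^2R^2}n\Big)^{2/3}
=C\gamma\Lambda\eps^2+C\Big(\frac{R^2}\tau\Big)^{2/3}\Big(\frac{\vartheta\tau G^2}n\Big)^{1/3}.
\]
We have $\gamma\Lambda\le\tau$ and $G^2/n\le\eps^2$. Young's inequality therefore yields
\[
\Lambda\omega\le\frac{R^2}{288\tau}+C(1+\vartheta)\tau\eps^2\le\frac{W^2}{4\tau}+C(1+\vartheta)\tau\eps^2.
\]
Insert both estimates into \eqref{eq:master}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:stop}} (Stopping without a validation set)]
Let $U(v)=\cL(v)+\Delta(v)+\eps\|v\|$. It differs from $\hL(v)+\eps\|v\|$ by a constant, and $\cL\le U$ on $\Omega_\delta$. So for each $T'\le T$,
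\[
\cL(v_{\hat t})\le U(v_{\hat t})\le\frac1{T'}\sum_{t=1}^{T'}U(v_t).
\]
By \eqref{eq:avg}, this average exceeds $\cL(w)$ by at most the right-hand side of \eqref{eq:master}, taken with $\lambda=1$ and horizon $T'$. The proof of Theorem \ref{thm:main}(i) then gives, for all $w$,
\[
\cL(v_{\hat t})-\cL(w)\le\frac{\|w\|^2}{\gamma T'}+C\gamma T'\eps^2+2\rho(\gamma).
\]
Choose $T'=\min\{T,\,1+\lfloor\|w\|/(\gamma\eps)\rfloor\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fast}} (Fast rates)]
Apply Proposition \ref{prp:scale} with $w_0=w_*$ and $A=\mu\Sigma+I/\tau$, so that $\E\|A^{-1/2}X\|^2=\mathcal N(1/(\mu\tau))/\mu$. Each $Z_\pm$ is the supremum of a separable centered empirical process. Its functions are bounded in absolute value by $L|\ip{A^{-1/2}X}u|$ for unit vectors $u$. They are therefore bounded by $b=G\sqrt\tau$ and have variance at most $s^2=L^2/\mu$. Bousquet's inequality \cite{Bou} gives
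\[
Z_\pm\le2\E Z_\pm+s\sqrt{2p/n}+Cbp/n,
\]
each with probability at least $1-e^{-p}$. Hence $\zeta=\max\{Z_+,Z_-\}$ satisfies $\zeta^2\le CV$ with probability at least $1-\delta$. We work on this event.

Put
\[
W=\|w_*\|,\quad E_t=\cL(v_t)-\cL(w_*),\quad a_t=\|A^{1/2}(v_t-w_*)\|,\quad Q_k=\max_{t\le k}\|v_t-w_*\|^2.
\]
Since $v_t-d_t-w_*=2(v_t-w_*)-(v_{t+1}-w_*)$, \eqref{eq:defect} and \eqref{eq:rho0} give $\omega_t\le\zeta(4a_t+2a_{t+1})$. Passing from $\hL$ to $\cL$ in \eqref{eq:step} costs a further $\zeta a_{t+1}$. Summing, for $k\le T$,
\[
2\gamma\sum_{t=1}^kE_t+\|v_k-w_*\|^2\le W^2+2\gamma\sum_{t=0}^k7\zeta a_t.
\]
Suppose $Q_k\le D^2$. By \eqref{eq:growth}, for $t\le k$,
\[
7\zeta a_t\le\frac{a_t^2}8+98\zeta^2\le\frac{E_t}8+\frac{Q_k}{8\tau}+98\zeta^2.
\]
Use $k+1\le2T$ and $E_0\le\beta W^2/2\le W^2/(4\gamma)$. With $K=2W^2+392\tau\zeta^2$ we obtain
\begin{equation}\label{eq:fast}
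\gamma\sum_{t=1}^kE_t+\|v_k-w_*\|^2\le K+\frac{Q_k}2.
\end{equation}
The same holds for all smaller indices, so $Q_k\le2K$. Consequently
\[
\|v_{k+1}-w_*\|\le\sqrt{2K}+\gamma G\le2W+28\sqrt\tau\,\zeta+\gamma G\le D.
\]
As $Q_0=W^2\le D^2$, induction gives $Q_T\le2K$ and \eqref{eq:fast} for $k=T$. Thus $\frac1T\sum_{t=1}^TE_t\le2K/\tau$, and convexity concludes the proof.
\end{proof}

\section{Appendix: Proofs for Section \ref{sec:tools}}\label{app:tools}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:step}} (One step)]
By the definition of $\omega_t$ and the subgradient inequality,
\[
\hL(v_{t+1})-\hL(w)\le\ip{g_t}{v_t-w}-\frac\gamma2\|g_t\|^2+\omega_t.
\]
Expanding $\|v_{t+1}-w\|^2$ shows that this is \eqref{eq:step}. Since $d_t=-\gamma g_t$, we also have
\begin{equation}\label{eq:omega}
\omega_t=\hL(v_t+d_t)-\hL(v_t)-\ip{g_t}{d_t}-\frac{\|d_t\|^2}{2\gamma}.
\end{equation}
Convexity gives $-\ip{g_t}{d_t}\le\hL(v_t-d_t)-\hL(v_t)$. Substituting this and using the definition of $\rho$ proves \eqref{eq:defect}.

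Under the additional hypotheses, the one-sided directional derivatives of $\Delta$ in unit directions are bounded by $\eta$ on the segment from $v_t$ to $v_{t+1}$. So $\Delta(v_{t+1})-\Delta(v_t)\le\eta\|d_t\|$. Replacing $\hL$ by $\cL$ and $g_t$ by $\nabla\cL(v_t)$ in \eqref{eq:omega} gives
\[
\omega_t\le2\eta\|d_t\|+\Big(\frac\beta2-\frac1{2\gamma}\Big)\|d_t\|^2
\le2\eta\|d_t\|-\frac{\|d_t\|^2}{4\gamma}\le4\gamma\eta^2.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:path}} (Gradient path)]
For $t<T$ we have $\|v_t+d_t\|\le R$ and $\|v_t-d_t\|\le3R$. So \eqref{eq:defect} gives the bound on $\omega$.

Let $W=\|w\|$. We may assume $R>W$. For $w=w_\tau$ we have $-2w/\tau\in\partial\cL(w)$, hence
\[
\cL(w)-\cL(v_t)\le\frac2\tau\ip w{v_t-w}\le\frac{2WR}\tau.
\]
For a minimizer of $\cL$ the resulting bound is trivial. In both cases $\hL(w)-\hL(v_t)\le2WR/\tau+2\eps R$. Choose $k\le T$ with $\|v_k\|=R$ and sum \eqref{eq:step} over the first $k$ steps:
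\[
(R-W)^2\le\|v_k-w\|^2\le W^2+2\tau\omega+4WR+4\tau\eps R.
\]
Thus $R^2\le(6W+4\tau\eps)R+2\tau\omega$, which settles the case $\omega=0$. In general it gives $R^2\le(6W+16\tau\eps)R+2\tau\rho(\gamma)$, and the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prp:scale}} (Concentration at all scales)]
Put $x_j=A^{-1/2}X_j$ and $\phi_j(a)=\ell(Y_j,\ip{X_j}{w_0}+a)$. Write $A^{1/2}(v-w_0)=u/t$ with $\|u\|=1$ and $t>0$. Up to sign, the ratio in $Z_\pm$ is the centered empirical mean of
\[
h_j(t,u)=t\big(\phi_j(\ip{x_j}u/t)-\phi_j(0)\big),\qquad|h_j(t,u)|\le L|\ip{x_j}u|.
\]
These functions are continuous in $(t,u)$, so the suprema may be taken over a countable set. With independent random signs $\sigma_j$, symmetrization gives
\begin{equation}\label{eq:sym}
\E Z_\pm\le\frac2n\,\E\sup_{t,u}\sum_j\sigma_jh_j(t,u).
\end{equation}
Fix the sample and discard the indices with $x_j=0$.

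\emph{Step 1: reduction to a single kink.} Let $\phi_j'$ be the right derivative. The function $(L+\phi_j')/(2L)$ is the distribution function of a random variable $\theta_j\in[-\infty,\infty]$. Then $\phi_j'(a)=L\,\E_\theta\sign(a-\theta_j)$ for almost all $a$. Let $b_j(t)$ be $t\theta_j$ clipped to $[-\|x_j\|,\|x_j\|]$. Since $|\ip{x_j}u|\le\|x_j\|$,
\[
h_j(t,u)=L\,\E_\theta\int_0^{\ip{x_j}u}\sign(a-t\theta_j)\,da
=L\,\E_\theta\big[|\ip{x_j}u-b_j(t)|-|b_j(t)|\big].
\]
By Jensen's inequality, it suffices to bound the Rademacher average for fixed $\theta_1,\dots,\theta_n$.

\emph{Step 2: contraction.} For any bounded set of vectors $a\in\R^n$, the contraction principle gives $\E\sup_a\sum_j\sigma_j|a_j|\le\E\sup_a\sum_j\sigma_ja_j$ \cite[Lemma 26.9]{SB}. The sign of $b_j(t)$ does not depend on $t$ and can be absorbed into $\sigma_j$. Hence
\[
\E_\sigma\sup_{t,u}\sum_j\sigma_j\big(|\ip{x_j}u-b_j(t)|-|b_j(t)|\big)
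\le\E_\sigma\Big\|\sum_j\sigma_jx_j\Big\|+2\,\E_\sigma\sup_t\sum_j\sigma_j|b_j(t)|.
\]
The first term is at most $s=(\sum_j\|x_j\|^2)^{1/2}$.

\emph{Step 3: the supremum over scales.} Order the indices so that $|\theta_j|/\|x_j\|$ is nonincreasing. For every $t$, the numbers $|b_j(t)|/\|x_j\|$ are then nonincreasing in $j$ and lie in $[0,1]$. Summation by parts gives
\[
\sum_j\sigma_j|b_j(t)|\le\max_{0\le k\le n}S_k,\qquad S_k=\sum_{j\le k}\sigma_j\|x_j\|.
\]
L\'evy's inequality $\mathbb P(\max_kS_k>a)\le2\mathbb P(S_n>a)$, for $a>0$, yields $\E_\sigma\max_kS_k\le\E_\sigma|S_n|\le s$.

The Rademacher average in \eqref{eq:sym} is thus at most $3L\,\E s$, which proves the bound on $\E Z_\pm$. Finally take $A=I$ and $w_0=0$. Then $\E Z_\pm\le6G/\sqrt n$, and changing one observation changes $Z_\pm$ by at most $2G/n$. McDiarmid's inequality gives $\mathbb P(Z_\pm>\eps)\le\delta/2$.
\end{proof}

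For the next two proofs, $P$ and $P_n$ denote the population and empirical averages over $z=(x,y)$, and $\xi$ is standard Gaussian in $\R^d$.

\begin{lemma}[Gaussian change of measure]\label{lem:change}
Let $F(z,v)$, $v\in\R^d$, be a measurable function with values in a Euclidean space. Assume $\|F\|\le b$ and $P\|F(\cdot,v)\|^2\le s^2$ for all $v$. Let $R,r>0$ with $m=R^2/r^2\ge2$. With probability at least $1-e^{-m}$,
\[
\sup_{\|v\|\le R}\big\|\E_\xi(P_n-P)F(\cdot,v+r\xi)\big\|\le C\Big(s\sqrt{\frac mn}+\frac{bm}n\Big).
\]
\end{lemma}

\begin{proof}
Let $U(v)=\|(P_n-P)F(\cdot,v)\|$. Bernstein's inequality in Hilbert space \cite{Pin} states that, for fixed $v$ and $t>0$, $U(v)\le C(s\sqrt{t/n}+bt/n)$ with probability at least $1-2e^{-t}$. Integrating the tail gives
\[
(\E U(v)^m)^{1/m}\le K:=C\big(s\sqrt{m/n}+bm/n\big).
\]
For $\|v\|\le R$, the density of $N(v,r^2I)$ with respect to $N(0,r^2I)$ has $L^{m/(m-1)}$-norm $\exp(\|v\|^2/(2r^2(m-1)))\le e$. H\"older's inequality gives
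\[
\E_\xi U(v+r\xi)\le e\,\big(\E_\xi U(r\xi)^m\big)^{1/m}.
\]
The right-hand side does not depend on $v$. By Fubini's theorem and Markov's inequality, it exceeds $e^2K$ with probability at most $e^{-m}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prp:grad}} (Subgradient concentration)]
(i) For a unit vector $u$ and $r>0$, on $\Omega_\delta$,
\[
r\ip gu\le\hL(v+ru)-\hL(v)\le r\ip{\nabla\cL(v)}u+\frac{\beta r^2}2+\eps(2\|v\|+r).
\]
Hence $\|g-\nabla\cL(v)\|\le\eps+\beta r/2+2\eps\|v\|/r$. Take the infimum over $r$.

(ii) For a deterministic $R>0$, let $\eta(R)$ be the supremum of $\|g-\nabla\cL(v)\|$ over $\|v\|<R$ and $g\in\partial\hL(v)$. We first show that for $p\ge2$, with probability at least $1-3e^{-p}$,
\begin{equation}\label{eq:fixedR}
\eta(R)\le CG\sqrt{p/n}+C(GB^2R^2/n)^{1/3}.
\end{equation}
Since $\eta(R)\le2G$, we may assume $p\le n$.

\emph{Step 1: reduction to finite dimension.} The one-sided derivative of $\Delta$ at $v$ in direction $u$ is $\max_{g\in\partial\hL(v)}\ip{g-\nabla\cL(v)}u$. So $\eta(R)$ is the Lipschitz constant of $\Delta$ on the open ball of radius $R$. Take increasing finite-dimensional subspaces with dense union. The Lipschitz constants of the restrictions of $\Delta$ increase to $\eta(R)$. Each restriction corresponds to projecting $X$ onto the subspace, which preserves the assumptions. It thus suffices to prove \eqref{eq:fixedR} in $\R^d$, with constants independent of $d$.

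\emph{Step 2: Gaussian smoothing.} Put
\[
f_z(v)=\ell(y,\ip xv),\qquad f^r_z(v)=\E_\xi f_z(v+r\xi),\qquad q_r(z,v)=\tr\nabla^2f_z^r(v).
\]
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $c_y$ be the slope of $\ell(y,\cdot)$ at $-\infty$. For $x\ne0$ and $a=\ip xv$,
\[
\nabla f_z^r(v)=\Big(c_y+\int\Phi\Big(\frac{a-\theta}{r\|x\|}\Big)\nu_y(d\theta)\Big)x,\qquad
q_r(z,v)=\frac{\|x\|}r\int\varphi\Big(\frac{a-\theta}{r\|x\|}\Big)\nu_y(d\theta).
\]
Both vanish for $x=0$. Every $g_z\in\partial f_z(v)$ has the same form as $\nabla f_z^r(v)$, with the integrand replaced by $1$ for $\theta<a$, by $0$ for $\theta>a$, and by a number in $[0,1]$ at $\theta=a$. Since $\Phi(-|t|)\le2\varphi(t)$, $\varphi\le1/2$ and $\nu_y(\R)\le2L$, we obtain the first two of the bounds
\begin{equation}\label{eq:q}
\|g_z-\nabla f_z^r(v)\|\le2rq_r(z,v),\qquad0\le rq_r\le G,\qquad Pq_r(\cdot,v)\le B.
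\end{equation}
For the third, $Pq_r(\cdot,v)$ is the Laplacian of $\E_\xi\cL(v+r\xi)$. As $\nabla\cL$ is Lipschitz, this equals $\E_\xi\tr\nabla^2\cL(v+r\xi)\le B$.

Note also that $\E_\xi f_z^s(v+r\xi)=f_z^{\sqrt{r^2+s^2}}(v)$. The same identity holds for the gradients and for $q$.

\emph{Step 3: chaining.} Set
\[
r_j=2^{-j}R/\sqrt p,\qquad m_j=R^2/r_j^2=4^jp,\qquad r_*=\big(GR^2/(Bn)\big)^{1/3}.
\]
Let $J\ge0$ be the least index with $r_J\le r_*$. If $J\ge1$, then $r_J>r_*/2$. Suppressing the argument $v$, we decompose
\begin{align*}
g-\nabla\cL={}&(P_n-P)\nabla f^{2r_0}+\sum_{j=1}^J(P_n-P)\big(\nabla f^{2r_j}-\nabla f^{4r_j}\big)\\
&+\big(g-P_n\nabla f^{2r_J}\big)+\big(P\nabla f^{2r_J}-\nabla\cL\big).
\end{align*}
All bounds below are uniform over $\|v\|\le R$.

For the first term, apply Lemma \ref{lem:change} with $r=r_0$, $F=\nabla f^{\sqrt3r_0}$ and $b=s=G$. It is at most $CG\sqrt{p/n}$.

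For the $j$-th increment, take $r=r_j$ and $F=\nabla f^{\sqrt3r_j}-\nabla f^{\sqrt{15}r_j}$. We have $\|F\|\le2G$, and \eqref{eq:q} gives $P\|F\|\le12Br_j$. So $s^2=24GBr_j$ is admissible. The increments sum to at most
\[
C\sum_{j=1}^J\Big(\sqrt{\frac{GBR^2}{r_jn}}+\frac{GR^2}{r_j^2n}\Big)\le CBr_*,
\]
because both sums are geometric and $GR^2/n=Br_*^3$.

The vector $g$ is an average of subgradients of the individual losses, and $\nabla\cL$ is the expectation of such a subgradient. By \eqref{eq:q}, the last two terms together have norm at most $4r_JP_nq_{2r_J}+4Br_J$. Apply Lemma \ref{lem:change} with $r=r_J$, $F=r_Jq_{\sqrt3r_J}$, $b=G$ and $s^2=GBr_J$:
\[
r_JP_nq_{2r_J}\le Br_J+C\Big(\sqrt{\frac{GBr_Jm_J}n}+\frac{Gm_J}n\Big)\le C\Big(Br_*+\frac{Gm_J}n\Big).
\]
Here $Gm_J/n\le G\sqrt{p/n}$ if $J=0$, and $Gm_J/n\le4Br_*$ otherwise.

The failure probabilities sum to at most $e^{-p}+\sum_{j\ge0}e^{-4^jp}\le3e^{-p}$. Since $Br_*=(GB^2R^2/n)^{1/3}$, this proves \eqref{eq:fixedR}.

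\emph{Step 4: all radii.} Let $p=\log(12/\delta)$, so that $G\sqrt{p/n}\le\eps$. Define $R_0$ by $(GB^2R_0^2/n)^{1/3}=G\sqrt{p/n}$. Apply \eqref{eq:fixedR} with radius $8^kR_0$ and confidence parameter $4^kp$, for each $k\ge0$. With probability at least $1-3\sum_ke^{-4^kp}\ge1-\delta$,
\[
\eta(8^kR_0)\le C4^kG\sqrt{p/n}\qquad\text{for all }k\ge0.
\]
For $\|v\|<R_0$, use $k=0$. For $8^{k-1}R_0\le\|v\|<8^kR_0$, use $4^kG\sqrt{p/n}\le4(GB^2\|v\|^2/n)^{1/3}$.
\end{proof}

\section{Appendix: Proofs for Section \ref{sec:lower}}

Let $H_s$ be the Huber function: $H_s(a)=a^2/2$ for $|a|\le s$, and $H_s(a)=s|a|-s^2/2$ otherwise.

\begin{proof}[\textbf{Proof of Proposition \ref{prp:lower}} (Sharpness of the risk bound)]
Take $X=1$.

(i) Let $s=W/(2\tau)\le\min\{1,W/4\}$ and $\ell(y,a)=H_s(a-W)$. Then $v_t=\gamma ts\le W/2$ for $t\le T$. Both excess risks are at least $sW/2-s^2/2\ge W^2/(8\tau)$.

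(ii) Let $Y$ be a random sign, $0<s\le1/4$, and $\ell(y,a)=H_s(a)+H_{1/2}(\tau+1+ya)$. By Jensen's inequality, $\cL(a)-\cL(0)\ge H_s(a)$. Since $|v_t|\le\tau$, we have $g_t=H_s'(v_t)+\bar Y/2$, where $\bar Y$ is the mean of the labels. On the event $\bar Y\le-4s$ this gives $g_t\le-s$. Both iterates are then at least $\tau s/2$, and their excess risk is at least $(\tau-1)s^2/2\ge\tau s^2/4$. Take $s$ to be a small universal multiple of $\sqrt{\log(1/\delta)/n}$. The standard lower bound on binomial tails gives $\mathbb P(\bar Y\le-4s)\ge\delta$ for $e^{-n}\le\delta\le c$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prp:gradlower}} (Sharpness of subgradient concentration)]
Let $N=2n^2$, $s\in[n^{-1/4},1]$ and $h>0$. Let $I$ be uniform on $\{1,\dots,N\}$, let $X=(s,e_I)\in\R\times\R^N$, and let $Y$ be uniform on $[-h,h]$ and independent of $I$. The function $a\mapsto\E|Y-a|$ has a $(1/h)$-Lipschitz derivative. Moreover $\|\Sigma\|\le2s^2$ and $\tr\Sigma\le2$. So we may take $\beta=2s^2/h$ and $B=2/h$.

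Fix $1\le k\le n$. The indices $I_1,\dots,I_n$ are distinct with probability at least $3/4$. The $k$-th smallest of the $|Y_j|$ has mean $hk/(n+1)$, so it is at most $4hk/n$ with probability at least $3/4$. On the intersection of these events, let $K$ index the $k$ smallest $|Y_j|$ and put
\[
v=\Big(0,\sum_{j\in K}Y_je_{I_j}\Big),\qquad\text{so that}\quad\|v\|\le4hk^{3/2}/n.
\]
The residuals with $j\in K$ vanish at $v$. The first coordinates of the elements of $\partial\hL(v)$ therefore fill an interval of length at least $2sk/n$. Some subgradient is thus at distance at least $sk/n$ from $\nabla\cL(v)$.

For (i) choose $s=n^{-1/4}$, $h=1/(4\sqrt n)$ and $k=n$. For (ii) choose $s=1$, $h=1/4$ and $k=\lfloor n^{2/3}\rfloor$. In both cases $\|v\|\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prp:nonlinear}} (Failure outside linear models)]
Set
\[
\alpha=\frac\gamma{12n^{3/2}},\qquad s=\frac{\alpha\gamma}{2n^{3/2}},\qquad\lambda=\frac s3,
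\]
so that $\alpha^2/\lambda=1/2$. Let $Z$ be uniform on $\{1,\dots,N\}$ with $N\ge\max\{n^2,2n/\lambda\}$. The parameter is $v=(u,w)$, where $u\in\R^N$ and $w$ has one coordinate $w_A$ for each $n$-element set $A\subset\{1,\dots,N\}$. Let $P_z$ project onto the coordinates with $A\ni z$, so that $\E P_Z=(n/N)I$.

Let $a$ and $b_z$ be the Moreau envelopes, with parameter $\lambda$, of
\[
t\mapsto\Big(\frac\gamma{2n}-t\Big)_+\qquad\text{and}\qquad
(u,w)\mapsto\max_{A\ni z}\Big(w_A+\frac1{\sqrt n}\sum_{i\in A}u_i-(2n-1)s\Big)_+.
\]
The envelopes are nonnegative, convex and $(1/\lambda)$-smooth. They keep the Lipschitz constants $1$ and $\sqrt2$, and they vanish together with their gradients wherever the original functions vanish. Define
\[
f((u,w),z)=a(u_z)+H_1(\|w-P_zw\|)+b_z(\alpha u,P_zw).
\]
This function is convex, differentiable and $4$-Lipschitz. The second difference of $F$ with increment $d=(d_u,d_w)$ is at most
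\[
\Big(\frac1{N\lambda}+\frac{\alpha^2}\lambda\Big)\|d_u\|^2+\Big(1+\frac n{N\lambda}\Big)\|d_w\|^2\le2\|d\|^2,
\]
so $\nabla F$ is $2$-Lipschitz.

With probability at least $1/2$ the observations are distinct and form a set $S$. At the origin only the first term of $f$ has a nonzero gradient, and $a'(0)=-1$. So $v_1=(\frac\gamma n\mathbf 1_S,0)$.

At $v_1$, for $z\in S$, the first two terms have zero gradient. In the third, the affine piece indexed by $A$ has value $2s|A\cap S|-(2n-1)s$. This equals $s$ for $A=S$ and is at most $-s$ otherwise. Within distance $\sqrt2\lambda$, each piece changes by at most $2\lambda<s$. The proximal point lies within that distance, so the envelope has the gradient of the piece $A=S$. Therefore
\[
v_2=\Big(\Big(\frac\gamma n-\frac{\gamma\alpha}{\sqrt n}\Big)\mathbf 1_S,\ -\gamma e_S\Big).
\]
Since $\alpha/\sqrt n\le1/(2n)$ and $s<\gamma$, all three terms vanish at $v_2$ for every $z\in S$. Hence $v_t=v_2$ for all $t\ge2$.

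For $T\ge2$, both $v_T$ and $\bar v_T$ have $|w_S|\ge\gamma/2$. By the second term of $f$, their population risk is at least $(1-n/N)\gamma^2/8\ge\gamma^2/16$. On the other hand, $F(0)\le\gamma/(2n)\le\gamma^2/32$.
\end{proof}

\end{document}
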